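# Embedding Hybrid Systems with Elastic Contact into Differentiable Latent Vector Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines when a hybrid system with elastic impacts has a *differentiable* latent vector field, allowing any continuous embedding as the encoder and any latent dimension. The answer depends on the motion in sustained contact, which takes place where the guard meets its image. If this contact flow has no equilibrium and no closed orbit, a $C^1$ latent field exists in dimension at most $12n$. If it has closed orbits but no equilibrium, the same construction gives a Lipschitz field. For a ball driven by an arbitrary smooth flow, both conditions are also necessary. An elastic ball in a square sink has an exact *quadratic* latent field when its horizontal slope is irrational, and no $C^1$ latent field in any dimension when the slope is rational. No planar billiard with a smooth, positively curved boundary has a $C^1$ latent field.

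## 1. Introduction

A hybrid system alternates between following a vector field and jumping. Teng, Liu and Sreenath (2026) showed that an encoder into $\mathbb R^m$, $m>2n$, can absorb the jumps of an $n$-dimensional system and leave a continuous latent vector field. They learn this field as a Neural ODE.

A Neural ODE is more regular than their theorem guarantees. Its field is Lipschitz with ReLU activations and smooth with $\sin$ activations, and its gradients are computed from the Jacobian of the field (Chen et al., 2018). This gap is harmless for a compact guard that is crossed transversally, because such a system can be smoothed. The bouncing balls used as benchmarks are different. The closures of the guard and its image meet in codimension two, and the impact frequency is unbounded near this set. We therefore ask: ***can extra latent dimensions make the field differentiable there?***

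**Contribution:** We answer this question for elastic impacts in terms of the flow on the codimension-two set. The *constructive* part removes the unbounded impact frequency by measuring the bounce phase against local clocks carried by that flow. The field is $C^1$ if the clocks can run for arbitrarily long times. The *obstructive* part shows that, for driven systems and planar convex billiards, a closed contact orbit would force a $C^1$ model to have infinitely many Floquet multipliers. Two explicit examples give a quadratic model and a sharp latent dimension.

## 2. Related Work

Simić et al. (2005) glue the guard to its image to form the hybrifold. Teng et al. (2025) learn an embedding of this space, and Teng, Liu and Sreenath (2026) add continuity of the latent field. Their assumptions allow a codimension-two intersection of closures, while their construction uses collars of a compact transversal guard. Smooth structures on the glued space are known for transversal resets (Burden et al., 2015) and for billiards with the tangential states removed (Delarue et al., 2021). Classical nonsmooth changes of variables also remove the jumps of an impact system (Pilipchuk, 2011). None of these results gives a differentiable field at the contact set.

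For flows without resets, Kvalheim and Arathoon (2023) study linear latent fields, and Kvalheim and Sontag (2025) study autoencoders in the intrinsic dimension. Pinto de Moura et al. (2010) embed certain attractors into log-Lipschitz equations.

Our proof uses four existing ideas.

- The normal form comes from averaging (Kruskal, 1962), as in the theory of convex billiards (Lazutkin, 1973).
- The local clocks are a smooth version of long thin covers (Bartels et al., 2008; Kasprowski and Rüping, 2017). Hirshberg et al. (2017) used such covers to construct approximate eigenfunctions of free flows.
- The multiplier argument is due to Shub and Sullivan (1974) and Chow et al. (1983).
- The periodic bounces are found by the variational method of Birkhoff (1927).

To our knowledge, the resulting $C^1$ criterion, the encoder that achieves it, and the two examples are new.

## 3. Preliminary

Smooth means $C^\infty$, and Lipschitz means locally Lipschitz. A closed orbit is a nonconstant periodic orbit.

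### 3.1 Hybrid Systems with Elastic Contact

Let $\mathcal H=(M,S,V,r)$ consist of a smooth $n$-manifold $M$ with boundary, a relatively open guard $S\subset\partial M$, a smooth field $V$, and a diffeomorphism $r:S\to r(S)\subset\partial M$.

**Assumption 1.** $\partial M=S\sqcup r(S)\sqcup X$, where the *contact set* $X$ is a closed manifold of dimension $d=n-2\ge1$. The field $V$ points strictly outward on $S$ and strictly inward on $r(S)$.

**Assumption 2.** Near $X=\{q=v=0\}$ there are coordinates $(x,q,v)\in X\times[0,\epsilon)\times(-\epsilon,\epsilon)$ in which
$$
\dot x=F(x,q,v),\qquad \dot q=v,\qquad \dot v=-g(x,q,v),\qquad r(x,0,v)=(x,0,-v),
$$
with $g>0$.

Here $q$ is the gap and $g$ is the force that closes it. An execution starting on $X$ follows the *contact field* $Y(x)=F(x,0,0)$, whose flow is denoted by $\phi_t$. These executions are the limits of bouncing executions of vanishing height.

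**Definition 1 (Driven System).** $\mathcal H$ is *driven* if $F=Y(x)$ and $g=g(x,q)$.

An example is a ball on a floor whose vibration is generated by any smooth flow on a closed manifold, provided the downward acceleration of the floor stays below gravity.

Write $M_{\mathcal H}=M/\!\sim$ for the hybrifold, in which each point of $S$ is identified with its reset.

**Theorem 1 (Smoothing; Burden et al., 2015).** $M_{\mathcal H}\setminus X$ is a smooth manifold on which $V$ is smooth. Near the glued guard, the impact state and the signed time since impact are smooth coordinates.

### 3.2 Periodic Orbits

**Theorem 2 (Yorke, 1969).** A closed orbit of an $L$-Lipschitz field on $\mathbb R^m$ has period at least $2\pi/L$.

**Theorem 3 (Birkhoff, 1927).** Consider a smooth strictly convex planar billiard of perimeter $\ell$, and coprime integers $p,k$ with $0<2p<k$. There is a closed orbit with $k$ impacts in its least period whose successive impact points are separated by counterclockwise arcs of total length $p\ell$.

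## 4. Problem Formulation

**Definition 2 (Latent Model).** A latent model of $\mathcal H$ is a topological embedding $f:M_{\mathcal H}\to\mathbb R^m$ together with a continuous field $W$ on $\mathbb R^m$ such that $f$ maps every execution to a solution of $\dot z=W(z)$.

Time is not reparametrized. We call the model Lipschitz, $C^1$ or quadratic when $W$ has that property.

**Problem 1.** When does $\mathcal H$ have a $C^1$ latent model?

The dimension and the regularity of the encoder are unrestricted. A negative answer therefore excludes exact latent fields with smooth activations, whatever the size of the networks.

## 5. Main Result

**Theorem 4 (Regularity of Latent Vector Fields).** Under Assumptions 1 and 2, $\mathcal H$ has a latent model with $m\le12n$ whose encoder is smooth off $X$ and whose field is

- **(R-1)** continuous, in all cases;
- **(R-2)** Lipschitz, if $Y$ has no zero;
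- **(R-3)** $C^1$, if $Y$ has no zero and no closed orbit.

If $\mathcal H$ is driven, the conditions in (R-2) and (R-3) are also necessary, for every latent dimension and every encoder.

*Proof.* We outline the argument here and give it in full in Appendix A.

Near $X$, the motion splits into slow variables $y=(x,s)$, where $s$ is approximately the impact speed, and a phase $\theta$ with frequency of order $1/s$. We encode the phase as
$$
z=s^3e^{i\theta}u(y).
$$
The complex unit vector $u$ rotates against $\theta$. Each component of $u$ cancels the fast frequency on a family of flow boxes. Passing between boxes of duration $T$ leaves a residual rate of order $1/T$.

Without zeros of $Y$, one fixed $T$ is available and the field is Lipschitz. If there are also no closed orbits, we let $T\to\infty$ as $s\to0$. The Jacobian of the field then extends continuously to $X$.

For the converse, a zero of $Y$ carries bounces of arbitrarily short period. A closed orbit of period $\ell$ is a limit of closed executions of least period $p\ell$, for every prime $p$. In a $C^1$ model, each prime requires a different Floquet multiplier. ∎

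**Corollary 1 (Convex billiards).** The unit-speed billiard in a compact convex body, with smooth boundary and positive definite second fundamental form, has a Lipschitz latent model. If the body is planar, it has no $C^1$ latent model.

*Proof.* Let $q$ be the distance to the boundary and $v=\dot q$. Let $x$ consist of the nearest boundary point and the normalized tangential velocity. Assumption 2 holds with $g(x,0,0)$ equal to the normal curvature. The contact flow is the geodesic flow of the boundary, so (R-2) applies.

In the plane, fix a prime $p$ and let $k\to\infty$ in Theorem 3. The shortest arc tends to zero, so the orbit approaches the counterclockwise circle in $X$. Its period is at most $p\ell$, and $|\dot s|\le Cs$ by Lemma 1. Hence the whole orbit converges to that circle. All its arcs tend to zero, so its least period tends to $p\ell$. This holds for every prime, which Lemma 6 rules out in a $C^1$ model. ∎

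## 6. Analytical Examples

In this section the system is driven, $M=X\times[0,\infty)\times\mathbb R$, and $g$ is constant. Set
$$
s=\sqrt{v^2+2gq},\qquad \theta=\pi(1-v/s),\qquad \omega=\pi g/s .
$$
Then $(x,se^{i\theta})$ identifies $M_{\mathcal H}$ with $X\times\mathbb C$, and $\dot s=0$, $\dot\theta=\omega$.

### 6.1 The Ball in a Sink

Consider the 3D bouncing ball of Teng, Liu and Sreenath (2026) with elastic impacts, and fix its two conserved horizontal speeds. Gluing at the walls turns each horizontal motion into a rotation. Thus $X=\mathbb T^2$, with angles $\alpha$ satisfying $\dot\alpha=\nu$, where $\nu$ is proportional to the pair of speeds.

| Horizontal motion | A latent field exists that is | No latent field is |
|---|---|---|
| None | continuous | Lipschitz |
| Rational slope | Lipschitz | $C^1$ |
| Irrational slope | quadratic | |

The first two rows follow from Theorem 4. The third improves on it.

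**Proposition 1.** If $\nu_1/\nu_2$ is irrational, there is a quadratic latent model in $\mathbb R^{11}$.

*Proof.* The group $\nu\cdot\mathbb Z^2$ is dense in $\mathbb R$. Choose $\omega_j=\nu\cdot k_j$ with $k_j\in\mathbb Z^2$, $0=\omega_0<\omega_1<\cdots\to\infty$, and $\omega_{j+1}-\omega_j\to0$. Let $I_j$ be the closed interval extending from $\omega_j$ two thirds of the way to each neighbor. The interiors cover $(0,\infty)$, and intervals of equal parity are disjoint.

Choose continuous functions $\lambda_j$ with values in $[0,1]$, positive exactly on the interior of $I_j$. For $e\in\{0,1\}$, put
$$
z_e=s\sum_{j\equiv e\ (2)}\lambda_j(\omega)\,e^{i(\theta-k_j\cdot\alpha)} .
$$
Let $w_e(\omega)=\omega-\omega_j$ on each $I_j$ of parity $e$. Extend $w_e$ affinely between these intervals and constantly before the first. Both $z_e$ and $w_e$ tend to zero as $s\to0$. Therefore
$$
f=(c_1,c_2,s,w_0,w_1,z_0,z_1),\qquad c_l=e^{i\alpha_l},
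$$
is continuous and proper. It is injective because, for $s>0$, one of the $z_e$ is nonzero and determines $\theta$. Along executions,
$$
\dot c_l=i\nu_lc_l,\qquad \dot s=\dot w_e=0,\qquad \dot z_e=iw_ez_e .\qquad∎
$$

### 6.2 One Extra Dimension

Now take a ball moving between two walls, so that $X=\mathbb R/2\pi\mathbb Z$ and $\dot\alpha=1$. Its hybrifold is an open solid torus and embeds in $\mathbb R^3$. A Lipschitz field nevertheless needs one more dimension.

**Proposition 2.** The least dimension of a Lipschitz latent model of this system is $4$.

*Proof.* Let $J$ generate the rotations of $\mathbb R^3$ about the third axis. Since $\pi_1(SO(3))=\mathbb Z/2$, there is a smooth map $Q:X\times[0,2]\to SO(3)$ with $Q(\alpha,\lambda)=I$ near $\lambda=0$ and $Q(\alpha,\lambda)=e^{-2\alpha J}$ near $\lambda=2$. This is Dirac's belt trick.

For $\omega=2k+\lambda$, with $k$ an integer and $\lambda\in[0,2]$, put
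$$
z=e^{-\omega}\,Q(\alpha,\lambda)\,e^{(\theta-2k\alpha)J}(1,0,0)^\top ,
$$
and put $z=0$ on $X$. The formulas for consecutive $k$ agree, and $(\alpha,z)$ is an embedding. We have
$$
\dot z=\Omega(\alpha,-\log|z|)\,z,\qquad \Omega=(\partial_\alpha Q)Q^{-1}+\lambda QJQ^{-1}.
$$
Here $\Omega=\lambda J$ near $\lambda=0$ and $\Omega=(\lambda-2)J$ near $\lambda=2$. So $\Omega$ extends smoothly with period $2$ in its second argument, and the field is Lipschitz. Embed $X\times\{|z|<2\}$ as a tube in $\mathbb R^4$ and cut off the field outside $\{|z|\le1\}$.

Conversely, $m\ge3$ for dimension reasons. Suppose there is a Lipschitz model in $\mathbb R^3$, and let $\Gamma=f(X)$. For each integer $k\ge1$, let $\Gamma_k$ be the image of the execution with $\omega=k$ and $\theta=k\alpha$. It has period $2\pi$ and converges to $\Gamma$.

By invariance of domain and excision, the image of a meridian of $X\times\mathbb C$ links $\Gamma$ once. In the complement of $\Gamma$, the class of $\Gamma_k$ differs from that of $\Gamma_1$ by $k-1$ meridians. Hence $|\operatorname{lk}(\Gamma_k,\Gamma)|\to\infty$.

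On the other hand, $\Gamma$ is a regular $C^{1,1}$ curve. It has $C^{1,1}$ tubular coordinates $(\alpha,w)\in X\times\mathbb C$, in which the field is still Lipschitz. Invariance of $\{w=0\}$ gives $|\dot w|\le C|w|$. Thus $\arg w$ changes by at most $2\pi C$ along $\Gamma_k$, and the linking numbers are bounded. This is a contradiction. ∎

## 7. Discussions and Limitations

**Higher regularity:** Proposition 1 reaches a polynomial field. We do not know whether (R-3) can be improved to $C^2$ for every contact flow without zeros or closed orbits.

**Scope of the converse:** The constructions allow damping and feedback from the bounce to $x$. Necessity is proved only for driven systems and planar convex billiards. Inelastic resets and a contact force that changes sign are not treated.

**Dimension bound:** The bound $12n$ is not optimized. Proposition 2 shows that the optimal dimension can exceed the embedding dimension of the hybrifold.

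**Exactness:** The obstruction concerns exact models that distinguish arbitrarily small bounces. It does not prevent approximation by smooth networks. Likewise, (R-2) does not assert that a finite ReLU network is exact.

## 8. Conclusions

For driven elastic contact, a $C^1$ latent field exists exactly when the contact flow has neither equilibria nor closed orbits. Extra latent dimensions can absorb an unbounded impact frequency. When the contact motion is periodic, no number of them makes the field $C^1$.

## References

- Bartels, A., Lück, W., Reich, H. Equivariant covers for hyperbolic groups. *Geom. Topol.* 12, 2008.
- Birkhoff, G. D. On the periodic motions of dynamical systems. *Acta Math.* 50, 1927.
- Burden, S., Revzen, S., Sastry, S. Model reduction near periodic orbits of hybrid dynamical systems. *IEEE Trans. Automat. Control* 60, 2015.
- Chen, R. T. Q., Rubanova, Y., Bettencourt, J., Duvenaud, D. Neural ordinary differential equations. *NeurIPS*, 2018.
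- Chow, S.-N., Mallet-Paret, J., Yorke, J. A. A periodic orbit index which is a bifurcation invariant. *Lecture Notes in Math.* 1007, 1983.
- Delarue, B., Schütte, P., Weich, T. Resonances and weighted zeta functions for obstacle scattering via smooth models. arXiv:2109.05907, 2021.
- Hirshberg, I., Szabó, G., Winter, W., Wu, J. Rokhlin dimension for flows. *Comm. Math. Phys.* 353, 2017.
- Kasprowski, D., Rüping, H. Long and thin covers for flow spaces. *Groups Geom. Dyn.* 11, 2017.
- Kruskal, M. Asymptotic theory of Hamiltonian and other systems with all solutions nearly periodic. *J. Math. Phys.* 3, 1962.
- Kvalheim, M. D., Arathoon, P. Linearizability of flows by embeddings. arXiv:2305.18288, 2023.
- Kvalheim, M. D., Sontag, E. D. Autoencoding dynamics: topological limitations and capabilities. arXiv:2511.04807, 2025.
- Lazutkin, V. F. The existence of caustics for a billiard problem in a convex domain. *Math. USSR Izv.* 7, 1973.
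- Pilipchuk, V. N. Non-smooth spatio-temporal coordinates in nonlinear dynamics. arXiv:1101.4597, 2011.
- Pinto de Moura, E., Robinson, J. C., Sánchez-Gabites, J. J. Embedding of global attractors and their dynamics. arXiv:1008.2329, 2010.
- Shub, M., Sullivan, D. A remark on the Lefschetz fixed point formula for differentiable maps. *Topology* 13, 1974.
- Simić, S., Johansson, K. H., Lygeros, J., Sastry, S. Towards a geometric theory of hybrid systems. *Dyn. Contin. Discrete Impuls. Syst. Ser. B* 12, 2005.
- Teng, S., Liu, H., Song, J., Sreenath, K. CHyLL: Learning continuous neural representations of hybrid systems. arXiv:2512.10117, 2025.
- Teng, S., Liu, H., Sreenath, K. Embedding hybrid systems into continuous latent vector fields. arXiv:2606.10596, 2026.
- Yorke, J. A. Periods of periodic solutions and the Lipschitz constant. *Proc. Amer. Math. Soc.* 22, 1969.

## Appendix A. Proof of Theorem 4

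The proof has four steps: (1) separate the phase from the slow variables, (2) cancel its frequency, (3) build the encoder and extend the field, and (4) prove necessity.

Throughout, $O(s^k)$ denotes $s^k$ times a function that is smooth up to $s=0$. The number $s_0>0$ is decreased when needed.

### A.1 Normal Form near the Contact Set

**Lemma 1 (Averaging).** A punctured neighborhood of $X$ in $M_{\mathcal H}$ has smooth coordinates $y=(x,s)\in X\times(0,s_0)$ and $\theta\in\mathbb R/2\pi\mathbb Z$. Convergence to $x_*\in X$ is equivalent to $y\to(x_*,0)$, and
$$
\dot y=\bar Y(y)+s^4R(y,\theta),\qquad \dot\theta=\frac{b(y)}s+sR'(y,\theta). \tag{1}
$$
The functions $\bar Y,b,R,R'$ are smooth up to $s=0$, and $\bar Y=(Y+O(s),\,s\,a(y))$ for a function $a$ that is also smooth up to $s=0$.

*Proof.* Put $g_0(x)=g(x,0,0)$, $b_0=\pi g_0$, and
$$
s=\sqrt{v^2+2g_0q},\qquad \theta=\pi(1-v/s)\in[0,2\pi].
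$$
Then $v=O(s)$, $q=O(s^2)$, and $s\dot s=v(g_0-g)+q\,Dg_0F=O(s^2)$. Hence
$$
\dot x=Y+O(s),\qquad \dot s=O(s),\qquad \dot\theta=b_0(x)/s+O(1). \tag{2}
$$
The reset is $(y,2\pi)\mapsto(y,0)$.

Call a change of coordinates *admissible* if it adds $O(s)$ to $x$, $O(s^2)$ to $s$, and $O(s)$ to $\theta$. Additions on $X$ use a fixed exponential map. Such a change is the identity on $\{s=0\}$ and has an invertible derivative there, so it is a diffeomorphism for small $s$. It preserves the last two relations in (2). If it adds $s\mu(x,\theta)+O(s^2)$ to $x$, it adds $b_0\partial_\theta\mu$ to the leading term of $\dot x$.

*Smoothing the reset.* With $\theta$ as the independent variable,
$$
\frac{dx}{d\theta}=O(s),\qquad \frac{ds}{d\theta}=O(s^2),\qquad \frac{dt}{d\theta}=\frac s{b_0}+O(s^2). \tag{3}
$$
Suppose the flight through $(y,\theta)$ began at $(y^0,0)$ a time $t^0$ earlier, and ends at $(y^1,2\pi)$ a time $t^1$ later. By (3), both
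$$
\bigl(y^0,\ b_0(x^0)t^0/s^0\bigr)\qquad\text{and}\qquad\bigl(y^1,\ 2\pi-b_0(x^1)t^1/s^1\bigr)
$$
are admissible coordinates. Interpolate between them with a cutoff in $\theta$, using the first near $0$ and the second near $2\pi$.

The resulting change fixes both ends pointwise. Near both ends, the equations become $\dot y=0$ and $\dot\theta=b_0(x)/s$. They are therefore smooth on the circle, and the coordinates are compatible with Theorem 1. Since $\mu$ vanishes at both ends, the leading term of $\dot x$ still has mean $Y$.

*Removing the phase dependence.* For $k=0,1,2,3$ in turn, write
$$
\dot y=\bar Y_k(y)+s^kG(x,\theta)+O(s^{k+1}),
$$
where $G$ has mean zero in $\theta$. Replace $y$ by $y-s^{k+1}b_0^{-1}\int_0^\theta G$. This is admissible, since for $k=0$ the $s$-component of $G$ vanishes. By the last two relations in (2), it cancels $s^kG$ and creates only terms $O(s^{k+1})$.

Finally, write $\dot\theta=b_0/s+b_1(x)+G(x,\theta)+O(s)$ with $G$ of mean zero. Replacing $\theta$ by $\theta-sb_0^{-1}\int_0^\theta G$ gives (1), with $b=b_0+sb_1$. ∎

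### A.2 Cancel the Impact Frequency

**Lemma 2 (Long flow boxes).** Suppose $Y$ has no zero and no closed orbit of period at most $2T$. Then there are:

- a finite disjoint union $\Sigma$ of open $(d-1)$-discs, each embedded in $X$ transversally to $Y$;
- $2d$ open sets $U_l\subset X$, each with a smooth right inverse $\kappa_l:U_l\to\Sigma\times\mathbb R$ of the local diffeomorphism $\Pi(\xi,t)=\phi_t(\xi)$;
- a smooth map $\psi:X\to\mathbb R^{2d}$ with $\operatorname{supp}\psi_l\subset U_l$, $|\psi|=1$ and $|Y\psi|\le4d/T$.

*Proof.* By compactness, choose small closed transversal discs $D_1,\dots,D_N$, each parametrized by the unit disc, with two properties. Visits of an orbit to the same disc are more than $2T$ apart. Every point is within time $T$ of a visit at radius less than $1/2$. Let $\Sigma$ be the disjoint union of their interiors.

Given $\rho\in(1/2,1)$, mark visits in order of the disc index. A visit is marked if its radius is less than $\rho$ and it is more than $2\rho T$ away from every marked visit to an earlier disc. Marks are then more than $T$ apart, and every point is within time $3T$ of a mark.

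Call an orbit *$\rho$-regular* if none of its visits to $\Sigma$ has radius exactly $\rho$ and no two are exactly $2\rho T$ apart. Whether a visit is marked depends only on the finitely many visits within time $2NT$. Thus, on a bounded part of a $\rho$-regular orbit, a small change of the initial point moves the marks smoothly, without creating or destroying any.

Along the orbit of $\xi\in\Sigma$, consider the radii of visits and the time differences divided by $2T$. These are values of countably many locally Lipschitz functions $h_i$, defined on open subsets of $\Sigma$. Since $\dim\Sigma=d-1$, each map $(h_{i_1},\dots,h_{i_d})$ has null image in $\mathbb R^d$. Choose $(\rho_1,\dots,\rho_d)\in(1/2,1)^d$ outside all these images. Every orbit is then $\rho_j$-regular for some $j$.

For each $j$, define two right inverses of $\Pi$. The first measures time from the most recent $\rho_j$-mark. The second measures time from the nearest one, choosing the earlier in a tie. For each of these $2d$ maps $\kappa_l$, let $U_l$ be the set of points near which it is continuous, and hence smooth.

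On a $\rho_j$-regular orbit, the first set can omit only the marks. The second can omit only the midpoints between consecutive marks. Marks and midpoints are more than $T/2$ apart, so the open sets
$$
\{x:\phi_{[-T/4,T/4]}(x)\subset U_l\}
$$
cover $X$. Take a subordinate smooth partition of unity $\chi_l$ and put
$$
\bar\chi_l=\frac2T\int_{-T/4}^{T/4}\chi_l\circ\phi_t\,dt .
$$
Then $\operatorname{supp}\bar\chi_l\subset U_l$, $\sum_l\bar\chi_l=1$ and $|Y\bar\chi_l|\le2/T$. Since $|\bar\chi|\ge(2d)^{-1/2}$, the map $\psi=\bar\chi/|\bar\chi|$ has the required properties. ∎

For functions of $y$, define $\mathcal Du=\bar Yu+i(b/s)u$.

**Lemma 3 (Frequency cancellation).** If $Y$ has no zero, there is a smooth map $u:X\times(0,s_0)\to\mathbb C^{4d}$ with $|u|=1$ and
$$
|\mathcal Du|+s^3|Du|+s^3|D(\mathcal Du)|+s^5|D^2u|\le\eta(s), \tag{4}
$$
where $\eta$ is bounded. If $Y$ also has no closed orbit, we can arrange that $\eta(s)\to0$ as $s\to0$.

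*Proof.* By Theorem 2, applied after embedding $X$ in a Euclidean space, Lemma 2 is available for some $T>0$. Expand
$$
\bar Y=\bigl(Y+sY_1+O(s^2),\ sa_0+s^2a_1+O(s^3)\bigr).
$$
Pull back to $\Sigma\times\mathbb R$, where $Y=\partial_t$. With zero initial values, solve the linear equations
$$
\partial_t\sigma_0-a_0\sigma_0=b_0,\qquad \partial_t\sigma_1=b_1+a_1\sigma_0-Y_1\sigma_0 .
$$
Then $\tau_l=(\sigma_0\circ\kappa_l)/s+\sigma_1\circ\kappa_l$ satisfies $\bar Y\tau_l=b/s+O(s)$ over $U_l$.

Put $u_l=\psi_le^{-i\tau_l}$. This defines a unit vector in $\mathbb C^{2d}$ with
$$
\mathcal Du_l=(Y\psi_l+O(s))\,e^{-i\tau_l}.
$$
The supports of the $\psi_l$ are compact. Hence, for a constant $K$ depending on the chosen boxes,
$$
|\mathcal Du|\le 4d/T+Ks,\qquad |Du|+|D(\mathcal Du)|\le Ks^{-2},\qquad |D^2u|\le Ks^{-4}. \tag{5}
$$
Padding with zeros proves the first assertion.

Without closed orbits, we obtain $u^{(j)}$ and $K_j$ for every $T=j\ge1$. Choose smooth functions $\lambda_j(s)$, compactly supported in $(0,s_0)$, such that:

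- $\sum_j\lambda_j^2=1$ for small $s$, and only consecutive supports meet;
- $|s\lambda_j'|+|s^2\lambda_j''|\le1/j$;
- $K_js\le1/j$ on $\operatorname{supp}\lambda_j$.

To obtain them, make the transitions between consecutive indices one after another. Start each at sufficiently small $s$, and spread it over a sufficiently long interval of $\log s$. Set
$$
u=\Bigl(\sum_{j\text{ even}}\lambda_ju^{(j)},\ \sum_{j\text{ odd}}\lambda_ju^{(j)}\Bigr).
$$
Then $|u|=1$ for small $s$, and
$$
\mathcal D(\lambda_ju^{(j)})=\lambda_j\mathcal Du^{(j)}+a\,s\lambda_j'u^{(j)}.
$$
By (5), the $j$-th term contributes at most $C/j$ to the left side of (4), with $C$ independent of $j$. At most two indices are active at each $s$, and they tend to infinity as $s\to0$. ∎

### A.3 Construct the Latent Model

Embed $X$ smoothly in $\mathbb R^{2d+1}$. Extend functions of $x$ to a tubular neighborhood by the retraction onto $X$, and extend $\bar Y$ and $a$ smoothly to $s<0$.

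**Lemma 4 (Local model).** The conclusions (R-1), (R-2) and (R-3) hold on a neighborhood of $X$, in dimension at most $10d+2$. The encoder $f_0$ is a smooth immersion off $X$.

*Proof.* In cases (R-2) and (R-3), take $u$ from Lemma 3 and enlarge $\eta$ so that $\eta(s)\ge s$. Define
$$
f_0(y,\theta)=(y,z),\qquad z=s^3e^{i\theta}u(y),
$$
and $f_0(x)=(x,0,0)$ on $X$. This is an embedding, and it is a smooth immersion for $s>0$.

Let $R_s$ be the $s$-component of $R$. By (1),
$$
(\dot y,\dot z)=(\bar Y(y),\,3a(y)z)+h(y,\theta),
$$
where
$$
h=\Bigl(s^4R,\ \ s^3e^{i\theta}\bigl[\mathcal Du+s^4\,Du\,R+(3s^3R_s+isR')u\bigr]\Bigr).
$$
The field $(\bar Y,3az)$ is smooth in the ambient variables. For the remainder, (4) gives
$$
|h|+|\partial_\theta h|\le C\eta s^3,\qquad |D_yh|\le C\eta . \tag{6}
$$

It remains to extend $h$ off the image. Put $\zeta(y,z)=s^{-3}\sum_lz_l\overline{u_l(y)}$, which equals $e^{i\theta}$ on the image. Choose a smooth function $\chi$ supported in $(1/2,2)$ with $\chi(1)=1$. Define
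$$
H(y,z)=\chi(|\zeta|)\,\chi(s^{-3}|z|)\,h(y,\arg\zeta)\quad\text{for }s>0,
$$
and $H=0$ for $s\le0$. Then $H=h$ on the image, and $H$ is smooth for $s>0$.

On the support of the cutoffs, the derivatives of $\zeta$ and $s^{-3}|z|$ are bounded by $Cs^{-3}$, by (4). Therefore (6) yields
$$
|H|\le C\eta s^3,\qquad |DH|\le C\eta .
$$
If $\eta$ is bounded, $H$ is Lipschitz. If $\eta\to0$, it is $C^1$, with zero derivative on $\{s=0\}$.

The field $W_0=(\bar Y,3az)+H$ reproduces the bouncing executions. It equals $(Y,0,0)$ on $f_0(X)$, so it also reproduces the contact flow.

For (R-1), take $u=1$. Then $|h|\le Cs^2$, and the same formula gives a continuous $H$. ∎

**Lemma 5 (Global extension).** After shrinking its domain, the local model extends to $M_{\mathcal H}$ with the same regularity and $2n+2$ additional coordinates.

*Proof.* By Theorem 1 and Whitney's theorem, there is a proper smooth embedding $\iota:M_{\mathcal H}\setminus X\to\mathbb R^{2n+1}$. Choose two cutoffs that depend smoothly on $s$. The first, $\gamma\ge0$, vanishes near $X$ and equals $1$ outside $\{s<s_0/3\}$. The second, $\beta$, equals $1$ on $\{s\le s_0/2\}$ and has compact support in $\{s<s_0\}$. Set
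$$
f=(\beta f_0,\ \gamma,\ \gamma\iota).
$$

Where $\gamma>0$, the last two entries determine the point. Near $\{\gamma=0\}$, the first entry is $f_0$. Thus $f$ is injective, proper, and an immersion off $X$.

Consequently, $f(M_{\mathcal H}\setminus X)$ is a closed smooth submanifold of $\mathbb R^m\setminus f(X)$, and $f_*V$ extends to a smooth field on that open set. Near $f(X)$, the field $(W_0,0,0)$ has the required values on the image. A partition of unity joins the two fields and preserves these values. ∎

### A.4 Necessity

**Lemma 6 (Multipliers; after Shub and Sullivan, 1974).** Let $\Gamma$ be a closed orbit of a $C^1$ field on $\mathbb R^m$, with least period $\ell$. There are at most $m-1$ primes $p$ for which some sequence of closed orbits converges to $\Gamma$ with least periods tending to $p\ell$.

*Proof.* Let $P$ be a local Poincaré map with $P(0)=0$, and put $B=DP(0)$. Such a sequence gives points $z_k\to0$ with $P^p(z_k)=z_k\ne P(z_k)$. Since $P$ is $C^1$,
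$$
0=\sum_{j=0}^{p-1}\bigl(P^j(P(z_k))-P^j(z_k)\bigr)=\Bigl(\sum_{j=0}^{p-1}B^j+o(1)\Bigr)\bigl(P(z_k)-z_k\bigr).
$$
Hence $\sum_{j<p}B^j$ is singular, and $B$ has a primitive $p$-th root of unity as an eigenvalue. Different primes give different eigenvalues. ∎

**Lemma 7 (Resonant bounces).** Let $\mathcal H$ be driven, and let $\Gamma\subset X$ be a closed orbit of least period $\ell$. For every prime $p$, closed executions of least period $p\ell$ converge to $\Gamma$.

*Proof.* Over $\Gamma$, the flights satisfy $\ddot q=-g(t,q)$, where $g$ is $\ell$-periodic in $t$. By (3), the flight launched at time $t$ with small speed $s$ has duration $2s/g(t,0)+O(s^2)$. So there is a $\delta>0$ such that, whenever $0<t'-t\le\delta$, a unique small flight begins at $t$ and ends at $t'$. It depends smoothly on $(t,t')$.

Along this flight, define
$$
A(t,t')=\int_t^{t'}\Bigl(\int_0^{q(\tau)}g(\tau,w)\,dw-\tfrac12\dot q(\tau)^2\Bigr)d\tau,
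$$
and set $A(t,t)=0$. The first variation formula gives
$$
\partial_{t'}A=\tfrac12\dot q(t')^2,\qquad \partial_tA=-\tfrac12\dot q(t)^2. \tag{7}
$$
Comparison with a parabolic flight gives
$$
A(t,t')=\tfrac1{24}\,g(t,0)^2(t'-t)^3\,(1+o(1)), \tag{8}
$$
uniformly as $t'-t\to0$.

For large $k$ not divisible by $p$, minimize $\sum_{j<k}A(t_j,t_{j+1})$ over sequences
$$
t_0\le t_1\le\dots\le t_k=t_0+p\ell
$$
with gaps at most $\delta$. This set is compact modulo translation by $\ell$, so a minimizer exists.

Equal spacing costs at most $Ck^{-2}$. By (8), every gap of a minimizer is therefore at most $Ck^{-2/3}$, which is less than $\delta$. No gap is zero. Otherwise, we could move a repeated time to the midpoint of a positive gap, which by (8) reduces the cost of that gap to about one quarter.

The minimizer is thus an interior critical point. By (7), the incoming and outgoing speeds agree at every impact, including the impact at $t_0\equiv t_k$. The flights join into an execution of period $p\ell$ with $k$ impacts.

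Its least period is a multiple of $\ell$ that divides $p\ell$. It cannot be $\ell$, since $p\nmid k$. As $k\to\infty$ the gaps tend to zero, so these executions converge to $\Gamma$. ∎

### A.5 Summary

Lemmas 4 and 5 prove (R-1), (R-2) and (R-3), in dimension at most $10d+2n+4\le12n$.

Now let $\mathcal H$ be driven. If $Y(x_0)=0$, the equation $\ddot q=-g(x_0,q)$ conserves energy. Its small bounces are closed executions that converge to $x_0$, with periods tending to zero. An embedding maps them to closed orbits in a bounded set, so Theorem 2 excludes a Lipschitz field, and hence a $C^1$ field.

If $Y$ has a closed orbit, apply Lemma 7. An embedding preserves convergence and least periods, so Lemma 6 excludes a $C^1$ field in every dimension. This completes the proof of Theorem 4. ∎
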